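# A Spectral Law for the Tradeoff between Ergodic Rate and Delivery Latency in Periodic Fog Radio Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fog radio access network (F-RAN), a user can avoid a long queue by accepting a weaker link. In this paper, the resulting tradeoff is determined up to constant factors over all non-anticipating association policies. The network is periodic, with $n$ stations at balanced load $1-\varepsilon$, always-on interference, regular cell edges, and bounded service times at the preferred station and fronthaul latencies. If at most a fraction $\Delta$ of the bias-weighted ergodic rate may be given up, the least average delivery latency is shown to be of order
$$\frac1n\operatorname{tr}\big(\varepsilon^2I+\min\{\varepsilon,\Delta\}\,\mathcal L\big)^{-1/2},$$
where $\mathcal L$ is the Laplacian of the graph of cell edges. The constants depend only on a regularity bound, and not on the size, the load, $\Delta$ or the graph. Without a rate constraint, the optimum is of order $\varepsilon^{-1/2}$ in a large planar network and $\varepsilon^{-1/2}\log(1/\varepsilon)$ along a long line. On these networks, static association with first-come first-served stations needs order $1/\varepsilon$, and letting each user minimize its own delay makes the average latency infinite near capacity.

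## I. Introduction

F-RANs combine remote radio heads (RRHs), which are fed through fronthaul links, with fog access points (F-APs), which store popular contents [2]. Caching shortens the path of a content to the air interface. As the load grows, however, delivery latency is dominated by the queues at the stations, and these are governed by user association.

Association to the station with maximal reference signal received power (RSRP) gives a high rate but ignores the queues. Sending a user elsewhere relieves one queue, lowers the rate, and consumes additional airtime. Yin, Peng, Yan and Hu [1] posed the question of how ergodic rate and delivery latency trade off in this setting. They proposed a minimal delay association policy and compared it with maximal RSRP association through mean-value queueing formulas. Such a comparison does not say how small the latency can be, which policy attains it, or how it depends on the layout of the cells. These three questions are answered here, up to constant factors, for periodic networks.

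### A. Related Work

Load-aware association has been optimized over static partitions of the service area [3]. For dynamic routing in a fixed finite system with complete resource pooling, Stolyar [6] gave a rule that minimizes the workload as $\varepsilon\to0$. That limit corresponds to the single term $1/(n\varepsilon)$ of the trace above, which is negligible in a large network. It is also known that natural state-dependent routing can lose stability when service times depend on the station [7]. Load balancing on large graphs has been studied, for example in [8], [9], when the choice of a neighbor does not lengthen the service.

The closest tradeoff is the square-root law of Berry and Gallager [4] for power and delay on one link. Neely [5] extended it to a fixed number of queues, with a logarithmic gap between the bounds. These results do not describe the dependence on the size or geometry of a network. Geometry appears in the dynamic spatial matching problem of Kanoria [10], where the matching distance is found up to constants in dimension at least two and up to a logarithm in dimension one. There, a distant match does not consume service capacity. To my knowledge, the optimal latency has not previously been characterized jointly in the load, the rate loss and the graph.

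Three ideas are borrowed. The first is the drift-plus-penalty method, as used in [5]. The second is that square roots of spatial operators solve the Riccati equations of spatially invariant control [11]. The third is the obstacle decomposition of Brézis and Strauss [12], which was applied to the square root of the Laplacian by Ouyang, Spector and Stockdale [13] and developed in [14]. The finite-dimensional facts needed here are proved directly.

### B. Contributions

The following results hold under assumptions (A1)–(A3) of Section II.

- The least average latency at rate loss $\Delta$ is characterized by a trace formula, with no logarithmic gap (Theorem 1). The lower bound covers every non-anticipating association policy and every scheduling discipline. The upper bound is attained by an explicit centralized policy with first-come first-served (FCFS) stations.
- Both policies of [1] are shown to be far from optimal near capacity. Static association with FCFS stations has latency at least of order $1/\varepsilon$. Minimal delay association based on actual backlogs has infinite latency above a load bounded away from one, provided that each cell has a neighbor of constant edge weight.
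- The formula is evaluated for planar and linear networks, and for caches that limit the choice of station. In the plane, neither knowledge of the future nor postponed association improves the order of the latency.

Section II gives the model, and Section III treats the two existing policies. Section IV contains the main theorem. Typical deployments are discussed in Section V, and Section VI concludes.

## II. System Model

### A. Network Model

There are $n$ stations, each an F-AP or an RRH. Requests arrive as a marked Poisson process. The mark $x$ records the location, the shadowing and the requested content. Requests with marks in a set $S$ arrive at rate $\mu(S)$, and $\Lambda$ is the total rate.

Station $j$ offers request $x$ the ergodic rate $R_j(x)\ge0$. As in [1], interferers are always on, so this rate does not depend on the queues. Contents have length $L$, and the service time is $s_j(x)=L/R_j(x)$. Each station is a single server and is initially empty.

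### B. Cache Model

The cache placement is fixed. Serving $x$ at station $j$ adds a fronthaul or backhaul latency $d_j(x)\ge0$, which is zero on a cache hit. The delivery latency is the time spent at the station plus $d_j(x)$. If station $j$ cannot supply the content, then $R_j(x)=0$.

### C. Access Model

A policy assigns each request, on arrival, to a station $J$. It may use the mark, the entire past of the network, and randomization. Stations may schedule in any way.

Each station has a bias $y_j>0$, as in cell range expansion. Put
$$a_j(x)=y_js_j(x),\qquad a(x)=\min_ja_j(x),\qquad u_j(x)=\frac{a_j(x)}{a(x)}-1 .$$
The station attaining the minimum is the *home* $h(x)$, and the next best is the *runner-up* $h'(x)$. Ties are broken uniformly at random. A request with $J\ne h$ is *diverted*. In a single-tier lattice, $y_j=1$ and $h$ is the maximal RSRP station.

Let $\sum_t$ denote a sum over the requests arriving in $[0,t]$. The average delivery latency and the average bias-weighted ergodic rate are
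$$D=\limsup_{t\to\infty}\frac{\mathbb E\sum_t(\text{delivery latency})}{\Lambda t},\qquad \bar R=\liminf_{t\to\infty}\frac{\mathbb E\sum_tR_J/y_J}{\Lambda t}.$$
The largest possible rate is $R^*=\Lambda^{-1}\int (L/a)\,d\mu$. For $\Delta\in(0,1]$, define
$$D^*(\Delta)=\inf\{D:\ \bar R\ge(1-\Delta)R^*\}.$$
The case $\Delta=1$ imposes no rate constraint.

### D. Cell-Edge Graph

Fix $K\ge2$. For symmetric weights $w_{ij}\ge0$ with zero diagonal, write $\mathcal E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2=f^{\mathsf T}\mathcal Lf$. Define $\mathcal E^+$ from weights $w^+_{ij}$ in the same way.

**(A1) Balanced load.** One has $y_j\in[1/K,1]$, $a(x)\in[1/K,K]$ and $d_j(x)\le K$. For some $\varepsilon\in(0,1/2]$,
$$\int_{\{h=i\}}s_i\,d\mu=1-\varepsilon\quad\text{for every }i .$$

**(A2) Regular cell edges.** There are symmetric weights $w,w^+$ with $\mathcal E^+\le K\mathcal E$ such that, for $i\ne j$ and $0\le u\le1/K$,
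$$\mu\{h=i,\ h'=j,\ u_j\le u\}\ge w_{ij}u,\qquad \mu\{h=i,\ u_j\le u\}\le w^+_{ij}u .$$

**(A3) Periodicity.** A group of permutations of the stations preserves $y$, $w$ and the joint distribution of $(R_j(x))_j$. Each of its orbits has at least $n/K$ stations.

Every policy needs weighted airtime at rate at least $\int a\,d\mu=(1-\varepsilon)\sum_iy_i$. Thus $\varepsilon$ is the spare capacity of the network. Assumption (A2) says that the traffic within relative rate $u$ of a cell boundary grows linearly in $u$. The weight $w_{ij}$ measures the boundary between cells $i$ and $j$, and $w^+$ also allows for corners. An example is verified in Section V.

Throughout, $c$ and $C$ are positive constants depending only on $K$, and $\asymp$ means equality up to such constants. Put $\delta=\min\{\varepsilon,\Delta\}$ and $\ell_j=\min\{u_j,1/K\}$. The assumptions give
$$\frac1{2K^2}\le\mu\{h=i\}\le K,\qquad \sum_jw_{ij}\le K^2,\qquad \sum_jw^+_{ij}=\mathcal E^+(e_i)\le K^3. \tag{1}$$
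In particular, $\Lambda\asymp n$. Every policy has $D\ge1/K$.

Let $N(t)$ be the number of requests with unfinished service at time $t$. Then
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EN(s)\,ds\le\Lambda D. \tag{2}$$

**Lemma 1.** *Suppose that $D<\infty$ and $\bar R\ge(1-\Delta)R^*$. Along some sequence $t\to\infty$, $\mathbb EN(t)$ is bounded and*
$$\mathbb E\sum\nolimits_t\ell_J\le C\delta nt+o(t),\qquad \mathbb E\sum\nolimits_t\mathbf 1\{J\ne h\}\le C\sqrt\delta\,nt+o(t).$$

*Proof.* The sequence exists by (2). A finished request has used weighted airtime at least $a(1+\ell_J)$. Hence
$$\sum\nolimits_ta(1+\ell_J)\le t\sum_iy_i+2KN(t).$$
Taking expectations gives the first bound with $\varepsilon$ in place of $\delta$. A request loses rate $L/a-L/a_J\ge L\ell_J/(2K)$, and $R^*\le LK$. This gives the same bound with $\Delta$.

For $0<u\le1/K$, a diverted request has $u_{h'}\le u$ or $\ell_J\ge u$. By (1), the expected number of diversions is at most $K^3unt+u^{-1}\mathbb E\sum_t\ell_J$. Take $u=\sqrt\delta/K$. ∎

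## III. Maximal RSRP and Minimal Delay Association Policies

### A. Maximal RSRP Association Policy

A policy is *static* if $J$ depends only on the mark and on independent randomization. This includes maximal RSRP association. It also includes rules that compare fixed mean latencies, as in the analysis of [1].

**Lemma 2.** *With FCFS stations, every static policy has $D\ge c/\varepsilon$. The policy $J=h$ has $D\le C/\varepsilon$.*

*Proof.* Each station is an M/G/1 queue, with load $\rho_i<1$ if $D<\infty$. The Pollaczek–Khinchine formula gives $\Lambda D\ge\sum_if(\rho_i)$, where $f(\rho)=\rho^2/(2(1-\rho))$. The function $f$ is increasing and convex, and $\sum_iy_i\rho_i\ge(1-\varepsilon)\sum_iy_i$. Jensen's inequality gives $\Lambda D\ge f(1-\varepsilon)\sum_iy_i\ge cn/\varepsilon$. The upper bound follows from the same formula and (A1). ∎

### B. Minimal Delay Association Policy

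Let the stations be FCFS, and let $B_j$ be the unfinished service time at station $j$. In the dynamic form of the policy of [1], each request chooses the station that minimizes its own latency $B_j+s_j(x)+d_j(x)$.

**Lemma 3.** *Suppose that every station $i$ has a neighbor $j$ with $w_{ij}\ge1/K$. There is $\varepsilon_0=\varepsilon_0(K)>0$ such that minimal delay association has $D=\infty$ whenever $\varepsilon<\varepsilon_0$.*

*Proof.* See Appendix A. ∎

Note that this policy diverts a constant fraction of the requests at every high load, whereas Lemma 1 permits only a fraction of order $\sqrt\varepsilon$.

## IV. Order-Optimal Association Policy

### A. Tradeoff between Ergodic Rate and Delivery Latency

**Theorem 1.** *Assume (A1)–(A3), and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathcal L$. For every $\Delta\in(0,1]$,*
$$D^*(\Delta)\asymp\mathcal G:=\frac1n\sum_{k=1}^n\frac1{\sqrt{\varepsilon^2+\min\{\varepsilon,\Delta\}\,\lambda_k}}. \tag{3}$$
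*The constants depend only on $K$.*

The formula has a simple interpretation. Moving a cell boundary by $u$ transfers load of order $u$ and wastes rate and airtime of order $u^2$. A linear-quadratic approximation therefore leads to the square root of $\mathcal L$. It does not prove (3), for two reasons. Latency is a first moment, and servers must almost never idle. Obstacle problems are used below to deal with both.

For $0<\sigma\le\eta\le1$, define
$$Q=Q_{\eta,\sigma}=(\eta^2I+\sigma\mathcal L)^{1/2},\qquad G=Q^{-1},\qquad g=\max_iG_{ii}.$$
Write $\eta^2I+\sigma\mathcal L$ as a positive multiple of $I-P$, where $P$ has nonnegative entries and row sums less than one. The binomial series of $(I-P)^{\pm1/2}$ show that $G$ has nonnegative entries and that $Q$ has nonpositive off-diagonal entries. Since $Q\mathbf 1=\eta\mathbf 1$, there are symmetric $q_{ij}\ge0$ such that
$$(Qf)_i=\eta f_i+\sum_jq_{ij}(f_i-f_j),\qquad G\mathbf 1=\eta^{-1}\mathbf 1,\qquad \|Qf\|^2=\eta^2\|f\|^2+\sigma\mathcal E(f). \tag{4}$$
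Unmarked norms are Euclidean. By (1), $\|Q\|^2\le C\eta$. By (A3), $G_{ii}$ is constant on orbits. Consequently,
$$c\eta^{-1/2}\le g\le\eta^{-1},\qquad \tfrac1n\operatorname{tr}G\le g\le\tfrac Kn\operatorname{tr}G. \tag{5}$$

### B. Lower Bound on Delivery Latency

**Lemma 4.** *Every policy with $\bar R\ge(1-\Delta)R^*$ has $D\ge c\mathcal G$.*

*Proof.* See Appendix B. ∎

### C. Association Policy

The policy has two design parameters $0<\sigma\le\eta\le1$. Let $Q,G,g$ be as above, and set
$$\beta=g/\sigma,\qquad T=\lceil g/\eta\rceil,\qquad m_k=2^{-k}g,\qquad \kappa_k=32^k\gamma\quad(k\ge0).$$
The constant $\gamma=\gamma(K)\ge1$ is fixed in Appendix C. Let $k_*$ be the least $k\ge0$ with $m_k<4K$. For $X\in\mathbb R^n$, define
$$V(X)=\min\Big\{\sum_{k=0}^{k_*}\frac{\kappa_k}2z_k^{\mathsf T}Gz_k:\ \sum_{k=0}^{k_*}z_k=X,\ \ \|z_k\|_\infty\le m_k\ \text{ for }k<k_*\Big\}. \tag{6}$$
The imbalance $X$ is thus stored in a stack of buffers, each smaller and stiffer than the previous one. The minimizer is unique. As a Moreau envelope, $V$ is convex and has a Lipschitz gradient
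$$p=\nabla V(X)=\kappa_{k_*}Gz_{k_*}.$$
The number $p_i$ is the *price* of station $i$.

Time is divided into epochs of length $T$. The controller keeps a virtual state $X$, which is reset to zero at the start of each epoch. A request is sent to its runner-up if
$$u_{h'}\le\frac{p_h-p_{h'}}{2K(\beta+|p_h|+|p_{h'}|)}, \tag{7}$$
and to its home otherwise. The coordinate $X_J$ then increases by $a_J$. Between arrivals,
$$\dot X=-(1-\varepsilon)y-\frac{\eta^2}g\,p. \tag{8}$$
The real stations serve FCFS.

Under (7), $u_J\le1/K$, so $a_J\le2K$. By (A2) and (1), each station receives requests at rate at most $C$, whatever the state.

### D. Average Ergodic Rate and Delivery Latency

Let $\mathcal A$ be the generator of $X$ within an epoch. Put
$$\psi(s,t)=\frac{(s-t)^2}{\beta+|s|+|t|},\qquad \Phi=\frac{\eta^2}g\|p\|^2+\sum_{i<j}w_{ij}\,\psi(p_i,p_j).$$

**Lemma 5.** *For a suitable $\gamma=\gamma(K)$ and every $X$,*
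$$\mathcal AV(X)+\beta\int(a_J-a)\,d\mu\le-c\Phi+Cgn .$$

*Proof.* See Appendix C. ∎

Let $A_i(s,t]$ be the sum of $a_J$ over the requests assigned to station $i$ during $(s,t]$.

**Lemma 6.** *In the epoch $[0,T]$, $\mathbb E\sum_T(a_J-a)\le C\sigma nT$. There are also nonnegative random variables $Y_i$, determined by the requests of this epoch, such that $\mathbb EY_i^2\le Cg^2$ and*
$$A_i(s,t]\le(1-\varepsilon)y_i(t-s)+Y_i\qquad(0\le s\le t\le T). \tag{9}$$

*Proof.* The jumps of $X$ are bounded and its drift is Lipschitz, so Dynkin's formula applies. Since $V(0)=0$, Lemma 5 gives, for $t\le T$,
$$\mathbb EV(X(t))+c\,\mathbb E\int_0^t\Phi\,ds+\beta\,\mathbb E\sum\nolimits_t(a_J-a)\le Cgnt. \tag{10}$$
This proves the first claim. Define
$$Y_i=2+2\max_{t\in\{0,1,\dots,T\}}|X_i(t)|+\int_0^T\frac{\eta^2}g|p_i|\,dt .$$
To obtain (9), round $s$ down and $t$ up to integers and use (8).

By Cauchy–Schwarz and (10), the integral terms have total second moment at most $C\eta^2nT^2\le Cng^2$. Next, $|X_i|\le2g+|z_{k_*,i}|$ and $V(X)\ge c\kappa_{k_*}\|z_{k_*}\|^2$. The choice of $k_*$ gives $\kappa_{k_*}\ge cg^5$, and (5) gives $T\le Cg^3$. Therefore
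$$\sum_i\mathbb E\max_{t\in\{0,\dots,T\}}z_{k_*,i}(t)^2\le\sum_{t=1}^T\mathbb E\|z_{k_*}(t)\|^2\le\frac{CgnT^2}{\kappa_{k_*}}\le Cng^2 .$$
Since $g\ge c$, it follows that $\sum_i\mathbb EY_i^2\le Cng^2$. The policy commutes with the symmetries in (A3), so $\mathbb EY_i^2$ is constant on orbits. Each orbit has at least $n/K$ stations, which gives the bound for every $i$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 4. For the upper bound, take $\eta=\theta\varepsilon$ and $\sigma=\theta^2\delta$, with a small constant $\theta=\theta(K)\le1$. Then $Q_{\eta,\sigma}=\theta Q_{\varepsilon,\delta}$, so $g\le K\mathcal G/\theta$. The constants in Lemma 6 do not depend on $\theta$.

A request loses rate at most $LK^2(a_J-a)$, and $R^*\ge L/K$. Lemma 6 gives $R^*-\bar R\le C\theta^2\delta R^*$. This is at most $\Delta R^*$ for small $\theta$.

Let $W_i$ be $y_i$ times the unfinished service time at station $i$. Put $b_i=\varepsilon y_iT$, so that $g/(K\theta)\le b_i\le Cg/\theta$. For small $\theta$, Lemma 6 gives $\mathbb EY_i\le b_i/2$.

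Let $W_i^{(r)}$ be the value of $W_i$ at the start of epoch $r$, and let $Y_i^{(r)}$ be the variable of Lemma 6 for that epoch. Because of the resets, the $Y_i^{(r)}$ are independent and identically distributed in $r$. By (9), $W_i\le W_i^{(r)}+Y_i^{(r)}$ throughout epoch $r$, and
$$W_i^{(r+1)}\le(W_i^{(r)}-b_i)_++Y_i^{(r)} .$$
Thus $(W_i^{(r)}-b_i)_+$ is dominated by the Lindley recursion $Z_{r+1}=(Z_r+Y_i^{(r)}-b_i)_+$ with $Z_0=0$. Kingman's bound [16] gives
$$\mathbb EZ_r\le\frac{\operatorname{Var}Y_i}{2(b_i-\mathbb EY_i)}\le\frac{\mathbb EY_i^2}{b_i}.$$
With $\theta$ now fixed, $\sup_t\mathbb EW_i(t)\le C\mathcal G$.

A request assigned to station $i$ waits $W_i/y_i$, and such requests arrive at rate at most $C$ in every state. The average waiting time is therefore at most $Cn\mathcal G/\Lambda\le C\mathcal G$. Finally, $s_J+d_J\le C\le C\mathcal G$ by (5). ∎

## V. Results for Typical Deployments

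### A. Planar and Linear Networks

The assumptions are first verified in a standard case. Place $m^2$ identical stations on a square lattice on a torus, with $m\ge3$ and uniform traffic. Let the path gain at distance $r_j$ be $\chi_j=(1+r_j^2)^{-\alpha/2}$ with $\alpha>2$. Assume Rayleigh fading and positive noise power, and let $R_j=\mathbb E\log_2(1+\mathrm{SINR}_j)$.

Let $\xi$ be a unit exponential variable, and let $I_0$ be the noise plus the interference from all stations other than $i$ and $j$. Then
$$R_i-R_j=\mathbb E\log_2(I_0+\chi_i\xi)-\mathbb E\log_2(I_0+\chi_j\xi)\asymp\chi_i-\chi_j\qquad(\chi_i\ge\chi_j),$$
with constants independent of $m$. The home is therefore the nearest station, and its rate lies between two positive constants. Near a common side of two cells, $u_j$ is comparable to the distance from that side. For cells that do not touch, $u_j$ is bounded below.

Thus, for bounded $d_j$, (A1)–(A3) hold with $y=\mathbf 1$ and $K$ independent of $m$. The weight $w$ is constant on the four nearest neighbors, and $w^+$ is constant on the eight touching cells.

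More generally, call a network *$d$-dimensional* if its weighted graph $w$ is a fixed connected $\mathbb Z^d$-periodic graph, with finitely many vertices and edges per period, wrapped on a torus of $m^d$ periods with $m\ge3$. In the two corollaries below, constants may also depend on this periodic graph.

**Corollary 1.** *Assume (A1)–(A3). In dimension two,*
$$D^*(\Delta)\asymp\frac1{n\varepsilon}+\frac1{\varepsilon+\sqrt\delta}. \tag{11}$$
*In dimension one,*
$$D^*(\Delta)\asymp\frac1{n\varepsilon}+\frac{\log\big(2+\min\{n,\sqrt\delta/\varepsilon\}\big)}{\varepsilon+\sqrt\delta}.$$
*The lower bound in (11) also holds for policies that know all future requests and postpone association.*

*Proof.* See Appendix D. ∎

For $n\ge\varepsilon^{-1/2}$, the planar tradeoff has three regimes.

| Allowed rate loss | Order of the least latency |
|---|---|
| $\Delta\le\varepsilon^2$ | $1/\varepsilon$ |
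| $\varepsilon^2\le\Delta\le\varepsilon$ | $1/\sqrt\Delta$ |
| $\Delta\ge\varepsilon$ | $1/\sqrt\varepsilon$ |

Note that a rate loss of order $\varepsilon$ already reduces the latency to the square root of its static order. A larger loss brings no further gain in order, because it consumes the spare capacity.

### B. Cache Size and Station Density

If caching affects only the bounded latency $d_j$, it changes $D^*$ by at most $K$. Its effect is larger when it decides which requests may move. Suppose that each request is a cache hit with probability $\varphi\in(0,1]$, independently of its rates. Suppose also that a miss can be served only at its home station.

**Corollary 2.** *If the two-dimensional network satisfies (A1)–(A3) before this restriction is imposed, then, uniformly in $\varphi$,*
$$D^*(\Delta)\asymp\frac1{n\varepsilon}+\frac1{\varepsilon+\sqrt{\varphi\delta}} .$$

*Proof.* The restriction multiplies $w$ and $w^+$ by $\varphi$ and preserves (A1)–(A3) with the same $K$. In (3), this replaces $\delta$ by $\varphi\delta$. ∎

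For $\Delta\ge\varepsilon$, $\varphi\ge\varepsilon$ and large $n$, the latency is of order $(\varphi\varepsilon)^{-1/2}$. Cache size, through $\varphi$, and spare capacity, through $\varepsilon$, then enter only as a product.

### C. Poisson Layouts

The analysis of [1] averages over a Poisson layout. A fixed realization of such a layout cannot replace the regular networks above, for a reason related to the instability of static Poisson networks [17].

Let the noise power be positive and the path loss exponent be $\alpha>2$. Condition on a disc of radius $2r$ containing no station. Requests from the concentric disc of radius $r$ can be completed at rate at most $\sum_j\sup_xR_j(x)/L$, where the supremum is over that disc. The conditional mean of this sum is $O(r^{2-\alpha})$, while these requests arrive at a rate proportional to $r^2$. By ergodicity, the plane almost surely contains a disc whose backlog grows under every policy, at any positive uniform traffic density.

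## VI. Conclusion

For periodic F-RANs satisfying (A1)–(A3), the tradeoff between ergodic rate and delivery latency has been determined up to constants by the spectrum of the cell-edge graph. In large planar networks near capacity, the optimal latency has the square root of the order obtained by static association, while individual delay minimization has infinite latency. The leading constants have not been identified, and the proposed policy is centralized. Periodicity is used in Lemma 6 to pass from an average bound to a bound for each station. Whether it can be removed there remains open.

## Appendix A: Proof of Lemma 3

For each $i$, fix $j=j(i)$ with $w_{ij}\ge1/K$. Say that a request has type $(i,j)$ if $h=i$, $h'=j$ and $u_j\le1/K$. Types $(i,j)$ and $(j,i)$ each arrive at rate at least $K^{-2}$. Service times at home lie in $[1/K,K^2]$. If a request of type $(i,j)$ stays at home, then just before its arrival
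$$B_i-B_j\le s_j+d_j\le3K^2. \tag{12}$$

Put $r=\lceil8K^3\rceil+1$. In a unit time slot, consider the event that the requests with home in $\{i,j\}$ are exactly one of type $(j,i)$ followed by $r$ of type $(i,j)$. By (1), its probability is at least $c$.

Suppose that this event occurs, that none of these requests is diverted, and that no request is diverted to $j$ during the slot. Before the first of them, $B_i-B_j\ge-3K^2$ by (12) with the roles exchanged. Before the last,
$$B_i-B_j\ge-3K^2-K^2-1+(r-1)/K>3K^2 .$$
This contradicts (12). The event therefore forces a diversion from $i$, from $j(i)$, or to $j(i)$.

By (1), a station equals $j(i)$ for at most $K^3$ values of $i$. Each diversion is thus counted at most $C$ times, and the expected number of diversions up to time $t$ is at least $cn\lfloor t\rfloor$. If $D<\infty$, Lemma 1 with $\Delta=1$ gives $c\le C\sqrt\varepsilon$. ∎

## Appendix B: Proof of Lemma 4

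Assume $D<\infty$. Take $Q=Q_{\varepsilon,\delta}$, so that $g\ge\mathcal G$. Let $O$ be an orbit on which $G_{ii}=g$. Since $D\ge1/K$, it may be assumed that $g$ exceeds any prescribed constant. For a small constant $\theta$ chosen below, put
$$M=\theta g\ge2K,\qquad \beta=K^2M/\delta .$$

Give each request at station $i$ the residual size $(a(x)-y_i\cdot\text{service received})_+$. Let $U_i$ be the sum of these sizes, and let $S=\sum_iU_i\le KN$. The vector $U$ jumps by $ae_J$ at an arrival. Otherwise, $-y_i\le\dot U_i\le0$.

*Step 1: the test function.* Define
$$F(U)=\max_{z\le M\mathbf 1}\Big(z^{\mathsf T}GU-\tfrac12z^{\mathsf T}Gz\Big).$$
The maximizer $z$ is unique, and $F$ is continuously differentiable with gradient $p=Gz$. The optimality conditions say that $v=G(U-z)\ge0$ and that $v_i=0$ unless $z_i=M$.

If $v_i=0$, then $(Qv)_i\le0$ by (4), so $z_i=U_i-(Qv)_i\ge0$. Thus $0\le z\le M\mathbf 1$. Also $\sum_iz_i=S-\varepsilon\sum_iv_i\le S$. By (4),
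$$0\le p_i\le\frac M\varepsilon,\qquad \varepsilon\sum_ip_i\le S,\qquad \delta\mathcal E(p)\le\|z\|^2\le MS,\qquad 0\le F(U)\le\frac{MS}\varepsilon. \tag{13}$$

In the maximum defining $F(U+ae_j)$, use $z+ae_j$ if $z_j\le M/2$, and use $z$ otherwise. Since $GU\ge p$,
$$F(U+ae_j)-F(U)\ge ap_j+\tfrac12a^2G_{jj}\mathbf 1\{z_j\le M/2\}. \tag{14}$$
The set $O'=\{i\in O:z_i\le M/2\}$ has at least $n/K-2S/M$ elements.

*Step 2: one arrival.* Put $u_*=1/(4K^5)$. By (1) and (A2), $\mu\{h=i,\ u_{h'}>u_*\}\ge1/(4K^2)$ for every $i$. Since $\delta\le\varepsilon\le1/g$, one has $\beta u_*\ge g/(2K^2)$ for large $g$. Define
$$\Gamma(x)=\sum_{j\ne h}\big(K|p_h-p_j|-\beta\ell_j\big)_+ .$$
For every choice of $J$,
$$F(U+ae_J)-F(U)+2\beta\ell_J\ge ap_h-\Gamma(x)+\frac g{2K^2}\mathbf 1\{h\in O',\ u_{h'}>u_*\}. \tag{15}$$
For $J=h$, this follows from (14). For $J\ne h$, (14) bounds the left side below by $ap_h-\Gamma+\beta\ell_J$, and $\ell_J\ge u_*$ when $u_{h'}>u_*$.

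By (13), $K|p_i-p_j|/\beta\le1/K$. The term of $\Gamma$ indexed by $j$ therefore vanishes unless $u_j<K|p_h-p_j|/\beta$. Assumption (A2) and (13) give
$$\int\Gamma\,d\mu\le\frac{2K^2\mathcal E^+(p)}\beta\le2KS .$$

*Step 3: averaging.* Since $p\ge0$, service decreases $F$ at rate at most $y^{\mathsf T}p$. By (A1) and (13),
$$\int ap_h\,d\mu-y^{\mathsf T}p=-\varepsilon y^{\mathsf T}p\ge-S .$$
The policy is non-anticipating, so (15) can be integrated against the arrival intensity. This gives
$$\mathbb EF(U(t))+2\beta\,\mathbb E\sum\nolimits_t\ell_J\ge cgnt-C(1+\theta^{-1})\int_0^t\mathbb ES\,ds ,$$
where $c$ and $C$ do not depend on $\theta$.

Along the sequence of Lemma 1, the left side is at most $C\beta\delta nt+o(t)\le C\theta gnt+o(t)$. Choose $\theta$ so small that this absorbs at most half of $cgnt$. Then $\limsup_t t^{-1}\int_0^t\mathbb ES\,ds\ge cgn$. Now $S\le KN$ and (2) give $D\ge cg\ge c\mathcal G$. ∎

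## Appendix C: Proof of Lemma 5

*Step 1: splitting the prices.* The first claim is that, for every $\omega\ge1$, one can write $p=p'+p''$ with
$$\|Qp'\|^2\le3\omega g\Phi,\qquad \|Qp''\|_1\le12\,\omega^{-1/2}\Phi. \tag{16}$$
Let $H=\omega g/\eta$, and let $p'$ be $p$ clipped to $[-H,H]$.

Logarithmic differentiation shows that $\psi(s,t)$ does not increase when the interval with endpoints $s,t$ is replaced by a subinterval. Hence $(p'_i-p'_j)^2\le(\beta+2H)\psi(p_i,p_j)$. Since $\sigma(\beta+2H)\le3\omega g$, the first bound in (16) follows from (4).

For the second bound, put
$$r=(p-H)_+,\qquad P=H+r,\qquad f=\sqrt P-\sqrt H ,$$
all coordinatewise. Then $r_i=\phi(f_i)$ for the convex function $\phi(t)=t^2+2\sqrt H\,t$, and $\phi(0)=0$. Applying the tangent line inequality to each term in (4) gives
$$(Qr)_i\le2\sqrt{P_i}\,(Qf)_i ,$$
which is a discrete form of the inequality in [15]. Moreover, $(Qr)_i\le0$ whenever $p_i\le H$. Therefore
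$$\sum_i(Qr)_i^+\le2\Big(\sum_{p_i>H}p_i\Big)^{1/2}\|Qf\|. \tag{17}$$

The two factors are bounded using
$$\|f\|^2\le\sum_{p_i>H}p_i\le\frac{\|p\|^2}H=\frac1{\eta\omega}\cdot\frac{\eta^2\|p\|^2}g$$
and
$$(f_i-f_j)^2\le\frac{(P_i-P_j)^2}{P_i+P_j}\le\Big(1+\frac\beta{2H}\Big)\psi(p_i,p_j).$$
Since $\sigma(1+\beta/(2H))\le2\eta$, (4) gives $\|Qf\|^2\le2\eta\Phi$. The right side of (17) is thus at most $3\omega^{-1/2}\Phi$.

As $\sum_i(Qr)_i=\eta\sum_ir_i\ge0$, it follows that $\|Qr\|_1\le6\omega^{-1/2}\Phi$. The same argument applies to $(-p-H)_+$. This proves (16).

*Step 2: few buffers are nearly full.* Fix $k<k_*$ and put $\zeta=Qp/\kappa_k$. The optimality conditions of (6) say that $v=G(\zeta-z_k)$ satisfies
$$v_i>0\ \Rightarrow\ z_{k,i}=m_k,\qquad v_i<0\ \Rightarrow\ z_{k,i}=-m_k. \tag{18}$$
By (4), $(Qz_k)_i$ is nonnegative in the first case and nonpositive in the second. Hence $z_k^{\mathsf T}(\zeta-z_k)=v^{\mathsf T}Qz_k\ge0$.

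For any splitting $\zeta=\zeta'+\zeta''$, this gives $\|z_k\|^2\le\|z_k\|\|\zeta'\|+m_k\|\zeta''\|_1$. Therefore
$$\|z_k\|^2\le\|\zeta'\|^2+2m_k\|\zeta''\|_1 .$$

Let $\nu_k$ be the number of stations with $|z_{k,i}|>m_k/2$. Put $\tau=\kappa_km_k/g=16^k\gamma$, and apply (16) with $\omega=\tau^{2/3}$. Then
$$\nu_k\le\frac{4\|z_k\|^2}{m_k^2}\le\Big(\frac{12\omega}{\tau^2}+\frac{96}{\tau\sqrt\omega}\Big)\frac\Phi g=108\,\tau^{-4/3}\,\frac\Phi g .$$

For each station $j$, let $k(j)$ be the least $k<k_*$ with $|z_{k,j}|\le m_k/2$. If there is none, let $k(j)=k_*$. Since $32\cdot16^{-4/3}=2^{-1/3}<1$,
$$g\sum_j\kappa_{k(j)}\le\gamma gn+g\sum_{k<k_*}\kappa_{k+1}\nu_k\le\gamma gn+C\gamma^{-1/3}\Phi. \tag{19}$$

*Step 3: the drift.* A jump $a_J\le2K$ fits into buffer $k(J)$, because $m_k/2\ge2K$ for $k<k_*$. By (18), or by the formula for $p$ when $k(J)=k_*$, one has $\kappa_{k(J)}(Gz_{k(J)})_J=p_J$. Placing the whole jump in that buffer gives
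$$V(X+a_Je_J)-V(X)\le a_Jp_J+2K^2g\,\kappa_{k(J)}. \tag{20}$$

If a request is diverted from $i$ to $j$, then (7) gives
$$a_jp_j+\beta(a_j-a)-ap_i=a\big[u_j(p_j+\beta)-(p_i-p_j)\big]\le-\frac{p_i-p_j}{2K}.$$
For $p_i>p_j$, assumption (A2) shows that these diversions occur at rate at least $w_{ij}$ times the threshold in (7). Together with (A1),
$$\int\big[a_Jp_J+\beta(a_J-a)\big]d\mu\le(1-\varepsilon)y^{\mathsf T}p-\frac1{4K^2}\sum_{i<j}w_{ij}\psi(p_i,p_j). \tag{21}$$

The motion (8) contributes $-(1-\varepsilon)y^{\mathsf T}p-\eta^2\|p\|^2/g$ to $\mathcal AV$. Each station receives requests at rate at most $C$. Combining (19)–(21),
$$\mathcal AV+\beta\int(a_J-a)\,d\mu\le-\frac\Phi{4K^2}+C\gamma gn+C\gamma^{-1/3}\Phi ,$$
where $C$ does not depend on $\gamma$. A sufficiently large $\gamma=\gamma(K)$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

Compare the cell-edge graph with the Cartesian product of the cycle torus $\mathbb Z_m^d$ and the complete graph on one period. Each edge of either graph can be routed through the other with bounded length and congestion. The two quadratic forms, and hence their eigenvalues, are therefore comparable.

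Thus $m^d$ eigenvalues are of order $|k|^2/m^2$, where $k\in\mathbb Z^d\cap(-m/2,m/2]^d$. The remaining ones are of order one. Consequently,
$$\mathcal G\asymp\frac1{m^d}\sum_k\frac1{\varepsilon+\sqrt\delta\,|k|/m}.$$
The term $k=0$ is of order $1/(n\varepsilon)$. For $d=2$, the other terms contribute order $1/(\varepsilon+\sqrt\delta)$, since $\sum_{k\ne0}|k|^{-1}\le Cm$. For $d=1$, they form a harmonic sum, which gives the stated logarithm.

Now allow knowledge of the future and postponed association. Inequality (2) and Lemma 1 remain valid, since their proofs do not use non-anticipation. Fix a window length $T$. Let $H_i$ be the sum of $a(x)$ over the requests with home $i$ that arrive in $(t-T,t]$, and let $N'$ be the number of requests in this window that are eventually diverted.

A request from the window that is finished by time $t$ was served within the window. Hence
$$\sum_i(H_i-y_iT)_+\le K\big(N(t)+N'\big),\qquad \Big(\sum_i(H_i-y_iT)\Big)_+\le KN(t).$$

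The $H_i$ are independent compound Poisson variables with means $(1-\varepsilon)y_iT$. Their second and fourth moments give $\mathbb E(H_i-\mathbb EH_i)_+\ge c\sqrt T$ for $T\ge1$. The corresponding bound for their sum is $c\sqrt{nT}$ for $nT\ge1$. Averaging over $t$ and using (2) and Lemma 1 yields, in these two ranges respectively,
$$D\ge c\sqrt T-C(\varepsilon+\sqrt\delta)T,\qquad nD\ge c\sqrt{nT}-C\varepsilon nT .$$

Take $T=c'(\varepsilon+\sqrt\delta)^{-2}$ in the first inequality and $nT=c'\varepsilon^{-2}$ in the second, with $c'$ small. This gives the two terms of (11). If either choice falls outside its range, the corresponding term is bounded by a constant, and $D\ge1/K$ suffices. ∎
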